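# Exponential and Unbounded Local Work under the Nodewise Relative Rule of a Decentralized Semi-Proximal ALM

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized multiplier method can save communication by letting each agent solve its own subproblem and decide by itself when to stop. The recent method CFI-spALM does this with a nodewise relative error test. Its local solves are known to terminate, but their length has not been bounded. We determine how far this termination guarantee can be strengthened in the worst case, in exact arithmetic.

We construct a rational, strongly convex quadratic program with two agents and six variables, together with admissible algorithm parameters. For every tolerance, the method converges linearly in communication rounds, yet its plain and accelerated local solvers both take at least $2^{t/12}$ steps in round $t$. For rational quadratic data with polyhedral constraints or penalties, we prove an exponential upper bound for the plain solver. For general smooth strongly convex objectives there is no bound. With a standard parameter choice, the work of any deterministic first-order local solver can grow faster than any prescribed function of $t$, already in dimension one. Finally, one additional scalar per agent reduces the work of the plain solver in round $t$ to $O(t+1)$ and retains the sublinear KKT bound, with no extra communication.

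## 1 Introduction

In decentralized optimization, $n$ agents on a connected graph use local computation and neighbor exchanges to solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n\big(f_i(x)+g_i(x)\big),\tag{1}$$

where $f_i$ is convex with an $L_i$-Lipschitz gradient and $g_i$ is proper, closed and convex. Double-loop augmented Lagrangian methods (ALMs) solve a subproblem approximately before each multiplier update. In IDEAL (Arjevani et al., 2020) and D-ripALM (Zhu et al., 2026), these inner solves require communication, as does the stopping test of D-ripALM.

CFI-spALM (Anonymous, 2027) removes both costs. A semi-proximal term separates the subproblem across agents. The relative error test is also split, so that each agent compares its own residual with its own step. Under an error bound and a small tolerance, accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ exchanges.

For local computation, the only guarantee is Lemma 2 of that paper, which states that each solve is finite. The subproblems are strongly convex with a fixed condition bound, so one might expect the total work to be polylogarithmic in $1/\epsilon$. *Does finite termination of the nodewise relative rule have a quantitative version, and how good can it be?*

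We show that the best general bound is exponential in the number of rounds for rational quadratic programs, and that no bound exists for general smooth objectives. The cause is that one agent can almost stop moving while the network is still far from a solution. After a step of size $\delta$, its test can demand an error of order $\delta^2$. If that error determines a later step, the required number of digits doubles repeatedly.

Our results are as follows.

- **Exponential work.** For each integer $\kappa\ge2$, we give a rational strongly convex quadratic program and admissible parameters. For every tolerance, accuracy $\epsilon$ takes $O(\kappa\log(2/\epsilon))$ rounds but at least $\epsilon^{-(\kappa-1)/18}$ local steps. This holds for both local solvers of CFI-spALM (Theorem 1).
- **A matching upper bound.** On every rational instance of the kind defined in Section 4.3, the plain solver takes at most $C^T$ steps in $T$ rounds, with $C$ depending on the instance (Theorem 2).
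- **No bound for smooth objectives.** For every deterministic first-order local solver and every function $\psi$, there is a scalar two-agent problem with condition number at most $3$ on which each round $t\ge1$ takes more than $\psi(t)$ queries. The parameters follow the recipe used in the experiments on CFI-spALM (Theorem 3).
- **A nodewise repair.** Replacing the squared step by a running average gives $O(t+1)$ plain steps in round $t$. Under an error bound and a small tolerance, the total work is $O(\log^2(1/\epsilon))$ (Theorem 4).

All results are in exact arithmetic. The hard instances are built for the stated parameters, and we make no claim about typical data.

## 2 Related Work

Earlier work either counts outer iterations under relative tests of this kind or counts inner iterations under other stopping rules.

**Relative error tests.** The test with an auxiliary vector is due to Eckstein & Silva (2013). Alves & Svaiter (2016) proved convergence of its multipliers, and Zhao & Chen (2019) proved a linear outer rate under an error bound and a large penalty. Proximal versions were developed by Zhu et al. (2024), Yang et al. (2026) and Zhu et al. (2026). All of these compare the residual with the step of the whole system. The closest observation to ours is in Section 5 of Zhu et al. (2026), which notes that drift of the auxiliary vector can tighten the test and uses heuristic resets. We know of no earlier work bound, upper or lower, for the nodewise rule.

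**Bounds on total work.** Li & Qu (2019), Burns & Liang (2026) and Sujanani et al. (2026) bound the inner work of centralized ALMs with other stopping rules. Scaman et al. (2018) prove lower bounds for a whole class of decentralized algorithms. Our lower bounds concern the cost imposed by one stopping rule on otherwise easy subproblems.

**Techniques.** Theorem 1 uses the idea of placing eigenvalues by periodic feedback (Aeyels & Willems, 1992). Here the switching has to be generated by the optimization problem itself. Theorem 2 is a Liouville-type denominator argument, and Theorem 3 uses a resisting oracle (Nemirovski & Yudin, 1983). The running average in Theorem 4 resembles the reference value in the nonmonotone line search of Zhang & Hager (2004).

## 3 Problem Setup and Preliminaries

### 3.1 CFI-spALM with the relative rule

We follow the notation of Anonymous (2027). The symmetric matrix $W$ is supported on the graph, and $Z=I-W\succeq0$ has kernel $\operatorname{span}\{\mathbf 1\}$. Let $\mathcal A$ have full row rank with $\mathcal A^{\mathsf T}\mathcal A=Z\otimes I_d$. A penalty $\rho>0$, matrices $M=\operatorname{diag}(M_i)$ and $B=\operatorname{diag}(B_i)$, and stepsizes $\gamma_i$ are *admissible* if

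$$S:=M-\rho\mathcal A^{\mathsf T}\mathcal A\succeq B\succ0,\qquad 0<\gamma_i\le(L_i+\lambda_{\max}(M_i))^{-1}.$$

The method starts from $x_i^0=\nu_i^0=x^0$ and $\omega_i^0=q_i^0=0$. In round $t\ge0$, agent $i$ approximates the minimizer $\bar x_i^{t+1}$ of $h_i^t+g_i$, where

$$h_i^t(u)=f_i(u)+\langle\omega_i^t+\rho q_i^t,u\rangle+\tfrac12\|u-x_i^t\|_{M_i}^2.\tag{2}$$

Given a tolerance $\theta_i\in(0,1)$, it accepts a candidate $u$ with residual $\varepsilon\in\nabla h_i^t(u)+\partial g_i(u)$ when

$$2|\langle\nu_i^t-u,\varepsilon\rangle|+\|\varepsilon\|_{B_i^{-1}}^2\le\theta_i^2\|u-x_i^t\|_{B_i}^2.\tag{3}$$

The accepted pair is denoted $(x_i^{t+1},\varepsilon_i^{t+1})$. One exchange then completes the round:

$$\nu_i^{t+1}=\nu_i^t-B_i^{-1}\varepsilon_i^{t+1},\qquad q_i^{t+1}=\sum_jZ_{ij}x_j^{t+1},\qquad\omega_i^{t+1}=\omega_i^t+\rho q_i^{t+1}.\tag{4}$$

The two local solvers start from $u^{-1}=u^0=x_i^t$ and compute

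$$\begin{aligned}\tilde u^k&=u^k+\beta_i(u^k-u^{k-1}),\qquad u^{k+1}=\operatorname{prox}_{\gamma_ig_i}\big(\tilde u^k-\gamma_i\nabla h_i^t(\tilde u^k)\big),\\ \varepsilon&=\nabla h_i^t(u^{k+1})-\nabla h_i^t(\tilde u^k)+\gamma_i^{-1}(\tilde u^k-u^{k+1}).\end{aligned}\tag{5}$$

They stop at the first candidate that satisfies (3). The plain solver, **PG**, has $\beta_i=0$. The accelerated solver, **APG**, has

$$\beta_i=\frac{1-\sqrt{\gamma_i\lambda_{\min}(M_i)}}{1+\sqrt{\gamma_i\lambda_{\min}(M_i)}}.$$

### 3.2 Accuracy and local work

Stack the local variables as $X^t$, define $y^t$ by $\mathcal A^{\mathsf T}y^t=(\omega_1^t;\dots;\omega_n^t)$, and put $z^t=(X^t,y^t)$. With $\Phi(X)=\sum_i(f_i+g_i)(x_i)$, the KKT mapping is

$$\mathcal T(X,y)=(\partial\Phi(X)+\mathcal A^{\mathsf T}y,\,-\mathcal AX).$$

We assume that $\mathcal K=\mathcal T^{-1}(0)$ is nonempty and write $\mathrm{res}_t=\operatorname{dist}(0,\mathcal T(z^t))$.

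Let $P=\operatorname{diag}(S,\rho^{-1}I)$ and $D_t=\|z^{t+1}-z^t\|_P$, so that $D_t^2=\|X^{t+1}-X^t\|_S^2+\rho\|\mathcal AX^{t+1}\|^2$. Since $P(z^t-z^{t+1})+(\varepsilon^{t+1},0)\in\mathcal T(z^{t+1})$,

$$\|\mathcal AX^{t+1}\|\le\mathrm{res}_{t+1}\le\|P\|_2^{1/2}D_t+\|B\|_2^{1/2}\|\varepsilon^{t+1}\|_{B^{-1}}.\tag{6}$$

Under (3) we also have $\|\varepsilon^{t+1}\|_{B^{-1}}\le D_t$.

Let $k_i^t$ be the number of local steps of agent $i$ in round $t$, and let $N_T=\sum_{t<T}\sum_ik_i^t$. Define $N(\epsilon)=N_T$ for the first $T\ge1$ with $\mathrm{res}_T\le\epsilon$. Both of our upper bounds use the next lemma. All proofs are in Appendix A.

**Lemma 1 (Length of one solve).** *Let $s\ge0$. Suppose agent $i$ runs PG with admissible parameters and stops no later than the first candidate satisfying*

$$2|\langle\nu_i^t-u,\varepsilon\rangle|+\|\varepsilon\|_{B_i^{-1}}^2\le\tfrac12\theta_i^2\big(s+\|u-x_i^t\|_{B_i}^2\big).\tag{7}$$

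*Put $\delta=\|\bar x_i^{t+1}-x_i^t\|$. If $\delta=0$, then $k_i^t=1$. Otherwise,*

$$k_i^t\le C_i\Big[1+\log\Big(1+\frac{\|\nu_i^t-x_i^t\|}{\delta+\sqrt s}\Big)\Big],$$

*where $C_i$ depends only on $\gamma_i$, $M_i$, $B_i$ and $\theta_i$.*

Rule (3) is covered by $s=0$. A long solve therefore needs an exact step that is very small but nonzero.

## 4 Exponential Local Work on a Quadratic Program

This section constructs a fixed problem that produces such steps forever. It then shows that rational data cannot force more than exponential growth.

### 4.1 The instance

Take $n=2$, $W=\frac12\mathbf 1\mathbf 1^{\mathsf T}$ and $\rho=2$. Then $\rho q_1^t=-\rho q_2^t=x_1^t-x_2^t$ and $\|\mathcal AX\|=\|x_1-x_2\|/\sqrt2$.

Write $x=(a,p)\in\mathbb R\times\mathbb R^5$. We call $a$ the *signal* and $p=(p_{\rm r},p_{\rm h},p_{\rm s})\in\mathbb R^3\times\mathbb R\times\mathbb R$ the *clock*. The clock of agent 2 will spiral along the facets of a cone, and four of every six rounds will force that agent's signal to zero.

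Define the six-periodic sequence

$$e_0=(1,-1,0),\qquad e_1=(1,0,-1),\qquad e_{j+1}=e_j-e_{j-1},\qquad j\in\mathbb Z.$$

Let $v_j=200e_{j+1}+167e_{j-1}$. Set $\chi_j=0$ for $j\equiv2,3\pmod 6$ and $\chi_j=1$ otherwise. The polyhedral cone is

$$\mathcal C=\{(a,p):\ \langle v_j,p_{\rm r}\rangle+\chi_j|a|\le367p_{\rm h},\quad j=0,\dots,5\}.$$

Fix an integer $\kappa\ge2$ and put

$$r=\tfrac5{11},\qquad\varrho=1-\tfrac1\kappa,\qquad\tau=\tfrac{35}{128},\qquad\Lambda=2^{50},\qquad\Gamma=2^{66}.$$

The large values of $\Lambda$ and $\Gamma$ allow crude estimates in the proof. The intended clock trajectory and its shifted multiplier are

$$\begin{aligned}p^t&=(\Gamma r^te_t,\ \Gamma r^t,\ 2\varrho^t),\\ w^t&=-\Big(\Gamma r^t\,\tfrac{55e_{t+1}-25e_t}{91},\ \tfrac56\Gamma r^t,\ 2(\kappa-1)\varrho^t\Big).\end{aligned}\tag{8}$$

With $\iota$ denoting an indicator function, the objectives are

$$\begin{aligned}f_1&=a^2-14a+3\|p\|^2,&g_1&=\iota_{\{a\le7,\ p=0\}},\\ f_2&=\tfrac5{256}(a^2+\|p\|^2)+14a+\langle w^0,p\rangle,\quad&g_2&=\tfrac12H_{\rm h}p_{\rm h}^2+\tfrac12H_{\rm s}p_{\rm s}^2+\iota_{\mathcal C},\end{aligned}\tag{9}$$

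where $H_{\rm h}=\frac56+\frac{37}{128}+\frac{367}{11648}$ and $H_{\rm s}=\kappa-1+\frac\tau\varrho-\frac5{16}\in(0,\kappa)$. Both $f_i$ are strongly convex, with $L_1=6$ and $L_2=\frac5{128}$. The solution is $0$, with multipliers $\omega_1=-\omega_2=(14,w^0)$.

The parameters are

$$\begin{gathered}M_1=\operatorname{diag}\big(5,\tfrac{44}9I_5\big),\qquad M_2=(1+\tau)I_6,\qquad B_1=B_2=\tfrac1{100}I_6,\\ \gamma_1=\tfrac1{11},\qquad\gamma_2=\tfrac{16}{21},\qquad x^0=\big(\Lambda,\tfrac\tau{1+\tau}p^0\big).\end{gathered}\tag{10}$$

Both stepsizes are the largest admissible ones. The matrix $S$ splits into blocks $\left(\begin{smallmatrix}4&1\\1&\tau\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}35/9&1\\1&\tau\end{smallmatrix}\right)$. Each has determinant above $1/20$ and trace in $(0,5)$, so $S\succeq B$.

### 4.2 The lower bound

Let $a^t$ and $b^t$ be the signals of $x_1^t$ and $x_2^t$. Let $c^t+14$ be the signal coordinate of $\omega_1^t$. The first lemma describes the switching at agent 2.

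**Lemma 2 (Switching).** *Fix $t\ge0$ and put $\ell^t=a^t+\tau b^t+c^t$. Suppose that the clocks of $x_1^j$ and $x_2^j$ are $0$ and $p^j$ for $1\le j\le t$, and that $|\ell^t|\le2^{51}r^t$. Then, with PG or APG, agent 2 stops after one step at*

$$x_2^{t+1}=\big(\tfrac{16}{21}(1-\chi_{t+1})\ell^t,\ p^{t+1}\big).$$

If agent 1 solves exactly and its constraint $a\le7$ is inactive, then $\xi^t=(a^t,b^t,c^t)$ follows the linear map $T_t:(a,b,c)\mapsto(a',b',c')$ given by

$$a'=\frac{4a+b-c}7,\qquad b'=\frac{16}{21}(1-\chi_{t+1})(a+\tau b+c),\qquad c'=c+a'-b'.\tag{11}$$

**Lemma 3 (Cancellation).** *The maps $T_t$ are six-periodic and satisfy $\|T_t\|_\infty\le7/4$. Moreover, $T_{12}\cdots T_1(a,0,c)=0$ for all $a,c$.*

With exact solves, agent 1 would therefore reach its solution and stay there. Under (3), its errors are of the order of its squared steps, and only these errors survive a block of twelve rounds. The signal thus converges quadratically while the clock converges linearly. An $11$-adic argument shows that the exact step of agent 1 never vanishes.

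**Theorem 1 (Exponential work).** *Run CFI-spALM on (9) with parameters (10), any $\theta_1,\theta_2\in(0,1)$, and either PG or APG. There is an absolute constant $C$ such that:*

*(i) $\varrho^t\le\mathrm{res}_t\le C\varrho^t$ for every $t\ge1$.*

*(ii) $k_1^t\ge2^{1+t/12}$ for every $t\ge1$.*

*(iii) $N(\epsilon)\ge\epsilon^{-(\kappa-1)/18}$ for every $\epsilon\in(0,1)$.*

**Remark 1.** The smooth part of each subproblem of agent 1 has condition number below $2$, for every $\kappa$. The instance can be encoded in $O(\log\kappa)$ bits. By (iii), the work needed for the fixed accuracy $1/2$ is doubly exponential in this length.

### 4.3 An upper bound for rational data

Call an instance *rational* if the following conditions hold:

- Each $f_i$ is a quadratic with rational coefficients.
- The data $x^0,W,\rho,M_i,\gamma_i$ are rational.
- At every point, $\operatorname{prox}_{\gamma_ig_i}$ agrees with one of finitely many rational affine maps.

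The last condition holds when $g_i$ is a rational convex quadratic plus a rational polyhedral function. Indeed, its proximal point then minimizes a strongly convex quadratic over one of finitely many rational affine subspaces. The class includes (9), as well as LASSO and elastic-net problems with rational data.

**Theorem 2 (Rational instances).** *For every rational instance with admissible parameters and $\mathcal K\ne\emptyset$, there is a constant $C$ such that PG with rule (3) satisfies $N_T\le C^T$ for all $T\ge1$. If $\mathrm{res}_t$ converges linearly, then $N(\epsilon)$ is bounded by a polynomial in $1/\epsilon$.*

Theorem 1 shows that the first bound is sharp up to the base. It also shows that the degree of the polynomial cannot be bounded in terms of $n$ and $d$.

## 5 Unbounded Local Work for Smooth Objectives

A quadratic subproblem could be solved directly. We now show that for general smooth objectives, no deterministic first-order solver avoids the difficulty.

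Let $d=1$ and $g_1=0$. A *deterministic first-order solver* queries $(f_1(u),f_1'(u))$ at points of its choice. It may use all parameters, all messages received, and all answers from current and earlier rounds. It must return a queried point that satisfies (3), since evaluating the residual requires the derivative there. We assume that it terminates on every subproblem whenever $f_1$ is $1$-strongly convex with a $3$-Lipschitz derivative. PG is one such solver. In this section, $k_1^t$ counts queries.

We use two agents, with

$$W=\tfrac12\mathbf 1\mathbf 1^{\mathsf T},\qquad\rho=2,\qquad M_i=\tfrac{11}5,\qquad B_i=\tfrac15,\qquad x^0=0.\tag{12}$$

These are Metropolis weights with the choice $M_i=2\rho Z_{ii}+\gamma_M$ and $B_i=\gamma_M$ of Anonymous (2027), at the ratio $\gamma_M/\rho=0.1$ used there.

**Theorem 3 (No work bound).** *Fix (12), any $\theta_1,\theta_2\in(0,1)$, any deterministic first-order solver for agent 1, and any $\psi:\mathbb N\to\mathbb N$. Let $g_1=f_2=0$, and let agent 2 solve exactly. There are $f_1,g_2:\mathbb R\to\mathbb R$, both $1$-strongly convex with $3$-Lipschitz derivatives, such that for all $t\ge1$,*

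$$2^{-t-1}\le\mathrm{res}_t\le C2^{-t}\qquad\text{and}\qquad k_1^t>\psi(t),$$

*where $C$ is absolute. Consequently, for every nonincreasing $\Psi:(0,1)\to(0,\infty)$, some such instance has $N(\epsilon)\ge\Psi(\epsilon)$ for all $\epsilon\in(0,1/4)$.*

Since $f_2=0$, one PG step with $\gamma_2=1/M_2$ gives the exact solve at agent 2. The theorem therefore applies to CFI-spALM with its own plain solver at both agents.

## 6 A Nodewise Rule with Bounded Work

In both examples, the right side of (3) decays faster than geometrically at one agent. A running average prevents this. Agent $i$ stores a scalar $s_i^t$, with $s_i^0=0$. It accepts the first candidate satisfying (7) with $s=s_i^t$, performs (4), and sets

$$s_i^{t+1}=\tfrac12\big(s_i^t+\|x_i^{t+1}-x_i^t\|_{B_i}^2\big).\tag{13}$$

We call this the *averaged rule*. It uses only local information and needs no absolute tolerances.

**Theorem 4 (Averaged rule).** *Suppose the parameters are admissible, $\mathcal K\ne\emptyset$, and all agents run PG with the averaged rule. Let $\theta=\max_i\theta_i<1$.*

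*(i) We have $k_i^t\le C_i'(t+1)$, where $C_i'$ depends only on $\gamma_i$, $M_i$, $B_i$ and $\theta_i$.*

*(ii) We have $\operatorname{dist}_P(z^t,\mathcal K)\to0$. For every $z^\star=(X^\star,y^\star)\in\mathcal K$ and $K\ge1$,*

$$\min_{1\le t\le K}\mathrm{res}_t\le\big(\|P\|_2^{1/2}+\theta\|B\|_2^{1/2}\big)\sqrt{\frac{\|z^0-z^\star\|_P^2+\|X^0-X^\star\|_B^2}{(1-\theta^2)K}}.$$

*(iii) Suppose that, for some $r_0,\kappa_P>0$,*

$$\operatorname{dist}_P(z,\mathcal K)\le\kappa_P\operatorname{dist}_{P^{-1}}(0,\mathcal T(z))\quad\text{whenever }\operatorname{dist}_P(z,\mathcal K)\le r_0.\tag{14}$$

*If $16\theta^2(2\kappa_P^2+1)\le1$, then $\mathrm{res}_t$ converges R-linearly and $N(\epsilon)=O(\log^2(1/\epsilon))$ as $\epsilon\to0$.*

The bound in (ii) is the one known for rule (3), with the same constant.

**Remark 2.** Instance (9) satisfies (14). The graph of its KKT mapping is a finite union of polyhedra. By Robinson (1981), there are $C,\eta>0$ such that $\operatorname{dist}(z,\mathcal K)\le C\|v\|$ whenever $v\in\mathcal T(z)$ and $\|v\|\le\eta$. At distance at most $r_0$, residuals larger than $\eta$ are handled by increasing the constant. Hence, on this instance and for the same small tolerance, averaging reduces the work from at least $\epsilon^{-(\kappa-1)/18}$ to $O(\log^2(1/\epsilon))$.

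## 7 Conclusion

Splitting a relative error test among agents can preserve a linear communication rate while making the local work very large. For rational quadratic programs, the worst-case work of PG is exponential in the number of rounds. For smooth strongly convex objectives, finite termination admits no rate, whichever deterministic first-order solver is used. A running average of local steps removes both effects. The best base in the exponential bound and the behavior of the original rule on randomly perturbed data remain open.

## Appendix A: Proofs of the Theoretical Results

### A.1 Length of one solve

**Proof of Lemma 1.** If $\delta=0$, the initial point is fixed by PG and the first residual is zero.

Let $\delta>0$, $R=\|\nu_i^t-x_i^t\|$ and $\vartheta=1-\gamma_i\lambda_{\min}(M_i)\in[0,1)$. The map $I-\gamma_i\nabla h_i^t$ is $\vartheta$-Lipschitz. By nonexpansiveness of the proximal map and (5), the $k$th candidate and its residual satisfy

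$$\|u^k-\bar x_i^{t+1}\|\le\vartheta^k\delta,\qquad\|\varepsilon\|\le\gamma_i^{-1}\vartheta\|u^k-u^{k-1}\|\le2\gamma_i^{-1}\vartheta^k\delta.$$

Put $\Theta=\delta+\sqrt s$. Since $\|\nu_i^t-u^k\|\le R+2\delta$, the left side of (7) is at most

$$C\vartheta^k\delta(R+\delta)\le C\vartheta^k\Theta^2(1+R/\Theta).$$

If $\vartheta^k\le1/2$, then $\|u^k-x_i^t\|\ge\delta/2$, so the right side of (7) is at least $c\Theta^2$. Here $C,c>0$ depend only on $\gamma_i,B_i,\theta_i$. The test therefore holds once

$$\vartheta^k\le\min\Big\{\frac12,\ \frac{c}{C(1+R/\Theta)}\Big\}.$$

Solving for $k$ proves the bound. □

### A.2 Switching and cancellation

**Proof of Lemma 2.** The Hessian of $h_2^t$ is $(\frac5{128}+1+\tau)I=\gamma_2^{-1}I$. The first step of either solver therefore returns the exact minimizer with zero residual. It remains to verify that the stated point is optimal.

*Step 1: The clock identity.* From (8) and $e_{t+2}=e_{t+1}-e_t$, we get $w^{t+1}=w^t+p^{t+1}$. Also,

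$$\frac{55e_{t+1}-25e_t}{91}+\frac{77}{128}e_{t-1}-\frac5{16}e_t=\frac{200e_{t+1}+167e_{t-1}}{11648},$$

because $e_t=e_{t+1}+e_{t-1}$. Put $\mu_t=\Gamma r^t/11648$ and note that $\tau/r=77/128$. The definitions of $H_{\rm h}$ and $H_{\rm s}$ then give

$$-w^t+\tau p^{t-1}-\tfrac5{16}p^t=\big(\mu_tv_t,\ H_{\rm h}p^t_{\rm h}-367\mu_t,\ H_{\rm s}p^t_{\rm s}\big).\tag{15}$$

*Step 2: Feasibility.* Let $b=\frac{16}{21}(1-\chi_{t+1})\ell^t$. Since $11648/r<2^{15}$, we have $|b|\le|\ell^t|\le\mu_{t+1}$. For $l=0,\dots,5$, the values of $\langle v_j,e_{j+l}\rangle$ are

$$367,\quad233,\quad-134,\quad-367,\quad-233,\quad134.$$

At $(b,p^{t+1})$, the constraint with $j\equiv t+1\pmod6$ is active because $\chi_{t+1}b=0$. Every other constraint has slack at least $134\Gamma r^{t+1}-|b|>0$.

*Step 3: Optimality.* For $t\ge1$, the clock blocks of $\omega_2^t$ and $\rho q_2^t$ are $w^t-w^0$ and $p^t$. Substitution in (2) gives

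$$-\nabla h_2^t(b,p^{t+1})=\big(\chi_{t+1}\ell^t,\ -w^{t+1}+\tau p^t-\tfrac5{16}p^{t+1}\big).$$

The choice of $x^0$ gives the same formula for $t=0$. By (15), this vector is the gradient of the quadratic part of $g_2$ plus

$$\mu_{t+1}\big(\chi_{t+1}\ell^t/\mu_{t+1},\ v_{t+1},\ -367,\ 0\big).$$

Since $|\ell^t|\le\mu_{t+1}$, the vector in parentheses is a subgradient of the active constraint function. Its positive multiple is therefore normal to $\mathcal C$. Hence $-\nabla h_2^t(b,p^{t+1})\in\partial g_2(b,p^{t+1})$. □

**Proof of Lemma 3.** Periodicity follows from that of $\chi_j$. For $\chi_{t+1}=0$ and $\chi_{t+1}=1$, respectively, $T_t$ equals

$$\begin{pmatrix}4/7&1/7&-1/7\\16/21&5/24&16/21\\-4/21&-11/168&2/21\end{pmatrix},\qquad\begin{pmatrix}4/7&1/7&-1/7\\0&0&0\\4/7&1/7&6/7\end{pmatrix}.$$

All absolute row sums are below $7/4$. Applying $T_1,\dots,T_6$ in order to two starting vectors gives the following trajectories.

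| Time | First trajectory | Second trajectory |
|---|---|---|
| 1 | $(7,0,-7)$ | $(7,0,-91)$ |
| 2 | $(5,0,-2)$ | $(17,-64,-10)$ |
| 3 | $(22,16,-8)/7$ | $(2,-8,0)$ |
| 4 | $(16,0,8)/7$ | $0$ |
| 5 | $(8,0,16)/7$ | $0$ |
| 6 | $(16,0,128)/49$ | $0$ |
| 7 | $-\frac{64}{2401}(7,0,-91)$ | $0$ |

The two starting vectors span the plane $b=0$. One period sends the first to a multiple of the second and sends the second to zero. Two periods therefore annihilate this plane. □

### A.3 Exponential work

**Proof of Theorem 1.** For agent 1, $\gamma_1\lambda_{\min}(M_1)=4/9$, so $\beta:=\beta_1$ is $0$ or $1/5$. Every candidate it accepts satisfies

$$100\|\varepsilon\|\le\|u-x_1^t\|.\tag{16}$$

*Step 1: Round zero.* We have $|\ell^0|=|(1+\tau)\Lambda-14|\le2^{51}$. Lemma 2 gives $x_2^1=(0,p^1)$.

At agent 1, a gradient step maps a signal $\tilde a$ to $(4\tilde a+14+5\Lambda)/11$. This exceeds $7$ whenever $\tilde a\ge-\Lambda/5$. Hence every candidate in round zero is $u=(7,0)$. By (5), its residual is $\operatorname{diag}(4,\frac19I_5)(\tilde u^k-u)$.

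The successive values of $\tilde u^k-u$ are $x^0-u$, then $-\beta(x^0-u)$, then $0$. Each nonzero residual has norm at least $\|x^0-u\|/45$ and violates (16). The accepted residual is therefore zero, and

$$x_1^1=(7,0),\qquad\nu_1^1=x^0,\qquad\xi^1=(7,0,-7).$$

*Step 2: A later solve at agent 1.* In each round $t\ge1$, all inner iterates and residuals of agent 1 have zero clock block. Define

$$\bar a=\frac{4a^t+b^t-c^t}7,\qquad\delta_t=\bar a-a^t=\frac{-3a^t+b^t-c^t}7.$$

Then $|\delta_t|\le\|\xi^t\|_\infty$. Suppose for now that

$$\bar a+|\delta_t|\le7,\qquad\|\xi^t\|_\infty\le2^{14},\qquad|\nu^t_{\rm a}-\Lambda|\le2^{17},\tag{17}$$

where $\nu^t_{\rm a}$ is the signal coordinate of $\nu_1^t$. Let

$$\pi_{-1}=\pi_0=1,\qquad\pi_{k+1}=\tfrac4{11}\big((1+\beta)\pi_k-\beta\pi_{k-1}\big).\tag{18}$$

Since $|\pi_{k+1}|\le\frac{28}{55}\max\{|\pi_k|,|\pi_{k-1}|\}$, we have $|\pi_k|\le1$ and $\pi_k\to0$.

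By the first condition in (17), projection onto $a\le7$ changes no candidate. The $k$th candidate thus has signal $\bar a-\pi_k\delta_t$ and residual $-7\pi_k\delta_t$. In particular, the solve terminates.

Put $\eta_t=a^{t+1}-\bar a=-\pi_{k_1^t}\delta_t$. We have $|a^{t+1}-a^t|\le2|\delta_t|$, and (17) gives $|\nu^t_{\rm a}-a^{t+1}|\ge\Lambda/2$. The first term of (3) yields $7\Lambda|\eta_t|\le\delta_t^2/25$. Together with (16), this gives

$$|\eta_t|\le\delta_t^2/\Lambda,\qquad|\nu^{t+1}_{\rm a}-\nu^t_{\rm a}|\le2|\delta_t|.\tag{19}$$

If Lemma 2 also applies in round $t$, then

$$\xi^{t+1}=T_t\xi^t+\eta_t(1,0,1).\tag{20}$$

*Step 3: Quadratic decay of the signal.* Let $E_j=2^{27-24\cdot2^j}$, so that $E_0=8$ and $E_{j+1}=2^{23}E_j^2/\Lambda$. We prove by induction on $t\ge1$ that the clocks are $0$ and $p^t$, that (19) and (20) hold in rounds $1,\dots,t-1$, and that

$$\|\xi^t\|_\infty\le2^lE_j\qquad\text{for }t=1+12j+l,\quad0\le l\le11.\tag{21}$$

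Step 1 is the base case. Assume these claims through time $t$.

The bounds in (21) are at most $2^{14}$, and their sum over all times is below $2^{16}$. With (19), this gives the last two conditions in (17).

For the first condition, compare the actual trajectory with the error-free trajectory started at $\xi^{1+12j}$. As long as (19) and (20) hold, their distance over the next twelve rounds is at most

$$\sum_{l=0}^{11}2^{11-l}\frac{(2^lE_j)^2}\Lambda\le E_{j+1}.\tag{22}$$

Note that $\bar a+|\delta_t|=\max\{a^t,2\bar a-a^t\}$. There are three cases.

- For $t=1$, this quantity equals $7$.
- For $2\le t\le12$, its error-free value is at most $5$ by the table in Appendix A.2. By (22), the actual value differs by at most $3E_1<1$.
- For $t\ge13$, it is at most $3\|\xi^t\|_\infty\le3\cdot2^{-10}$.

Thus (17) holds.

Next, $2^j\ge j+1$ and $r>1/4$ imply

$$\|\xi^t\|_\infty\le2^{l+3-24j}\le2^{38}r^t.\tag{23}$$

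Hence $|\ell^t|\le3\cdot2^{38}r^t$, and Lemma 2 applies. This establishes the clock values at time $t+1$, as well as (19) and (20) in round $t$.

If $l<11$, then $|\eta_t|\le\|\xi^t\|_\infty/4$ gives $\|\xi^{t+1}\|_\infty\le2\|\xi^t\|_\infty$. If $l=11$, the error-free trajectory has reached zero by Lemma 3, because $b^{1+12j}=0$. Then (22) gives $\|\xi^{t+1}\|_\infty\le E_{j+1}$. This completes the induction.

*Step 4: The exact step never vanishes.* All quantities in (20) are rational. Let $|\cdot|_{11}$ be the $11$-adic absolute value, and let $\|\cdot\|_{11}$ be its maximum over coordinates. Recall that $|x+y|_{11}\le\max\{|x|_{11},|y|_{11}\}$, with equality when the two values differ.

We have $\pi_1=4/11$, $|1+\beta|_{11}=1$ and $|\beta|_{11}\le1$. Induction in (18) gives $|\pi_k|_{11}=11^k$.

We claim that $|\delta_t|_{11}=\|\xi^t\|_{11}>0$ for all $t\ge1$. This holds for $t=1$, where $\delta_1=-2$. Suppose it holds at time $t$. No denominator in $T_t$ is divisible by $11$, and $k_1^t\ge1$. Therefore

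$$\|T_t\xi^t\|_{11}\le\|\xi^t\|_{11}<|\eta_t|_{11}.$$

By (20), $\|\xi^{t+1}\|_{11}=|\eta_t|_{11}$. The linear form defining $\delta_{t+1}$ has $11$-adically integral coefficients and takes the value $-4/7$ at $(1,0,1)$. Thus $|\delta_{t+1}|_{11}=|\eta_t|_{11}$ as well. This proves the claim, so $\delta_t\ne0$.

*Step 5: Counting steps.* By (18), $55^k\pi_k$ is an integer, and it is nonzero by Step 4. Hence $|\pi_k|\ge2^{-6k}$. Dividing the first inequality in (19) by $|\delta_t|$ and using (21) gives

$$2^{-6k_1^t}\le|\delta_t|/\Lambda\le2^{-12-24\cdot2^j}.$$

It follows that $k_1^t\ge2^{j+2}\ge2^{1+t/12}$, which is (ii).

The coordinate $p_{\rm s}$ gives $\|\mathcal AX^t\|\ge\varrho^t$. Since $r<1/2\le\varrho$, equations (8) and (23) give $\|X^t\|=O(\varrho^t)$ with an absolute constant. Now (6) proves (i).

Finally, suppose $\mathrm{res}_T\le\epsilon<1$. Then $T\ge2$, since $\mathrm{res}_1>1$, and (i) gives $T\ge(\kappa-1)\ln(1/\epsilon)$. As $(\ln2)/12>1/18$,

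$$N_T\ge k_1^{T-1}\ge2^{T/12}\ge\epsilon^{-(\kappa-1)/18}.$$

This proves (iii). □

### A.4 Rational instances

**Proof of Theorem 2.** Each local step and each exchange applies one of finitely many rational affine maps to the stored vectors $x_i,u_i,\omega_i,q_i$. The vectors $\nu_i$ affect only the stopping decisions. Let $Q\ge2$ be a common denominator of these maps and of $x^0$.

Before round $t$, at most $N_t+t\le2N_t$ maps have been applied. Thus $x_i^t$ and the first candidate $u^1$ of round $t$ lie in $Q^{-2N_t-2}\mathbb Z^d$. If $\delta=\|\bar x_i^{t+1}-x_i^t\|$ is positive, then $u^1\ne x_i^t$, and

$$2\delta\ge\|u^1-x_i^t\|\ge Q^{-2N_t-2}.$$

The sequences $x_i^t$ and $\nu_i^t$ are bounded by Theorem 2(i) of Anonymous (2027). Lemma 1 with $s=0$ therefore gives $k_i^t\le C'(N_t+1)$, with $C'$ independent of $t$. Hence $N_{t+1}+1\le(1+nC')(N_t+1)$, which proves the exponential bound. Under linear convergence, $O(1+\log(1/\epsilon))$ rounds suffice, and the polynomial bound follows. □

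### A.5 Smooth objectives

**Proof of Theorem 3.** Write $m=11/5$, $a^t=x_1^t$, $b^t=x_2^t$, $\Delta^t=a^t-b^t$, $\omega^t=\omega_1^t$ and $\nu^t=\nu_1^t$. Then $\omega^t=\omega^{t-1}+\Delta^t$, and the residual of agent 1 at a point $u$ is

$$F_t(u)=f_1'(u)+\omega^t+\Delta^t+m(u-a^t).$$

We choose $f_1$ and the messages $b^t$ adaptively, and then construct a function $g_2$ that produces these messages. At each finite stage, $f_1'$ is continuous and piecewise affine with finitely many pieces, all with slopes in $(1,3)$.

Fix a small absolute constant $\bar\delta>0$. All constants in $O(\cdot)$ below are absolute and independent of $\bar\delta$. Also fix a continuous piecewise affine function $\phi$ that is supported on $[-1,1]$, equals $1$ on $[-\frac12,\frac12]$, and has integral zero.

*Step 1: Round zero.* Answer all queries using $f_1(u)=(u-1)^2$. The accepted residual is $\varepsilon=\frac{21}5a^1-2$. Since $\nu^0=0$, rule (3) forces $a^1\ne0$ and $|\varepsilon|\le|a^1|/10$. Therefore

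$$a^1\in\big[\tfrac{20}{43},\tfrac{20}{41}\big],\qquad|\nu^1-a^1|=|5\varepsilon+a^1|\ge\tfrac{10}{43}.\tag{24}$$

*Step 2: Hiding the minimizer in round $t\ge1$.* Only finitely many queries have been made so far. Hence some open interval with left endpoint $a^t$ contains no query and no breakpoint of $f_1'$. Let $\alpha\in(1,3)$ be the slope there. Choose $\sigma\in(0,\frac14]$ such that

$$\alpha\pm\sigma(\alpha+m)\|\phi'\|_\infty\in(1,3).$$

Choose $\delta_t>0$ so that $(a^t,a^t+2\delta_t)$ lies in that interval and

$$\delta_t\le\min\{\bar\delta4^{-t},\ \tfrac12\sigma^{\psi(t)}\}.\tag{25}$$

Since $F_t(a^t)=f_1'(a^t)+\omega^{t-1}+2(a^t-b^t)$, there is a unique message $b^t$ for which

$$F_t(a^t)=-(\alpha+m)\delta_t.\tag{26}$$

This message can be chosen now, because agent 1 did not know it during round $t-1$.

During round $t$, we maintain an open interval $J=(c-R,c+R)$ with three properties: it contains no answered query, $f_1'$ has slope $\alpha$ on it, and $F_t(c)=0$. Initially, $c=a^t+\delta_t$ and $R=\delta_t$.

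If one of the first $\psi(t)$ queries falls in $J$, add

$$\pm\sigma(\alpha+m)R\,\phi\big((\,\cdot-c)/R\big)$$

to $f_1'$ before answering. This moves the zero of $F_t$ to $c\mp\sigma R$. Replace $J$ by the interval of radius $\sigma R$ about the new zero, choosing the sign so that it excludes the query. The new interval lies where the added function is constant, so all three properties persist. All slopes remain in $(1,3)$.

The added function has integral zero and vanishes outside the old interval. We can therefore keep $f_1$ and $f_1'$ unchanged outside that interval, which preserves every earlier answer. After $\psi(t)$ queries, we make no further changes in this round. The solver then terminates by assumption.

*Step 3: The solver cannot stop early.* Let $u=a^{t+1}$ and $\varepsilon=F_t(u)$ be accepted. Rule (3) gives $|\varepsilon|\le|u-a^t|/5$. The slopes of $F_t$ exceed $16/5$, so its zero is within $|u-a^t|/16$ of $u$. That zero is also within $2\delta_t$ of $a^t$. Hence

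$$|a^{t+1}-a^t|\le3\delta_t,\qquad|\nu^{t+1}-\nu^t|=5|\varepsilon|\le3\delta_t.\tag{27}$$

For small $\bar\delta$, equations (24), (25) and (27) imply $|\nu^t-a^{t+1}|\ge1/5$. The first term of (3) then gives $|\varepsilon|\le\frac92\delta_t^2$.

Suppose the solver stops after at most $\psi(t)$ queries. Its output is a queried point, so it lies outside $J$, whose radius is at least $\sigma^{\psi(t)}\delta_t$. Then

$$|\varepsilon|\ge\tfrac{16}5\sigma^{\psi(t)}\delta_t\ge\tfrac{32}5\delta_t^2,$$

a contradiction. Thus $k_1^t>\psi(t)$.

The total change of $f_1'$ in round $t$ is $2$-Lipschitz and supported on an interval of length $2\delta_t$. The changes of $f_1'$ and $f_1$ are therefore uniformly summable over all rounds. The limit $f_1$ is $1$-strongly convex, has a $3$-Lipschitz derivative, and agrees with every answer.

*Step 4: Realizing the messages.* Each $a^t$ with $t\ge1$ is a queried point, so (26) holds for the limit function. Put $Q=1-a^1\in[\frac{21}{41},\frac{23}{43}]$. Equation (26) at $t=1$ gives $\Delta^1=Q+O(\bar\delta)$. Subtracting (26) at consecutive times and using (27) gives

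$$(\omega^{t+1}+\Delta^{t+1})-(\omega^t+\Delta^t)=2\Delta^{t+1}-\Delta^t=O(\bar\delta4^{-t}).\tag{28}$$

Consequently, for $t\ge1$,

$$\Delta^t=2^{1-t}\big(Q+O(\bar\delta)\big),\qquad b^{t+1}-b^t=2^{-t}\big(Q+O(\bar\delta)\big).\tag{29}$$

For small $\bar\delta$, the sequence $(b^t)_{t\ge1}$ increases strictly to $x^\star=\lim_ta^t$.

Agent 2 returns $b^{t+1}$ precisely when $g_2'(b^{t+1})=\zeta^{t+1}$, where

$$\zeta^{t+1}:=\omega^t+\Delta^t-m(b^{t+1}-b^t),\qquad t\ge0.$$

We have $\zeta^1=-m(1-2Q)+O(\bar\delta)$ and $\zeta^2=2Q-mQ/2+O(\bar\delta)$. Together with (28) and (29), these give

$$\frac{\zeta^2-\zeta^1}{b^2-b^1}=\frac{22}{5Q}-7+O(\bar\delta),\qquad\frac{\zeta^{t+1}-\zeta^t}{b^{t+1}-b^t}=m+O(\bar\delta)\quad(t\ge2).$$

Since $\frac{22}{5Q}-7\in[1.2,1.6]$, all these slopes lie in $[1,3]$ for small $\bar\delta$.

Define $g_2'$ by linear interpolation of the points $(b^t,\zeta^t)$, $t\ge1$. Extend it continuously to $x^\star$, and with slope $2$ outside $[b^1,x^\star]$. The resulting $g_2$ has the required properties and generates the chosen messages. By (26), $f_1'(x^\star)+g_2'(x^\star)=0$, so a KKT point exists.

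*Step 5: Residuals.* Since $Q\ge21/41$, equation (29) gives $\Delta^t\ge2^{-t}$ for small $\bar\delta$. Equations (6), (27) and (29) now give both bounds on $\mathrm{res}_t$.

For the last assertion, take $\psi(t)=\lceil\Psi(2^{-t-2})\rceil$. If $\mathrm{res}_T\le\epsilon<1/4$, then $T\ge2$ and $2^{-T-1}\le\epsilon$. Hence $N_T>\psi(T-1)\ge\Psi(\epsilon)$. □

### A.6 The averaged rule

**Proof of Theorem 4.** At acceptance, the right side of (7) equals $\theta_i^2s_i^{t+1}$.

*Step 1: Work per round.* For $1\le l\le t$, the test and (13) give

$$\|\nu_i^l-\nu_i^{l-1}\|_{B_i}\le\sqrt{s_i^l},\qquad\|x_i^l-x_i^{l-1}\|_{B_i}\le\sqrt{2s_i^l},\qquad s_i^l\le2^{t-l}s_i^t.$$

Since $\nu_i^0=x_i^0$, summation yields $\|\nu_i^t-x_i^t\|_{B_i}\le6\cdot2^{t/2}\sqrt{s_i^t}$. Lemma 1 with $s=s_i^t$ proves (i).

*Step 2: The sublinear bound.* Let $\nu^t$ now denote the stacked auxiliary vectors. Put $s^t=\sum_is_i^t$ and $\mathcal E_t=\|z^t-z^\star\|_P^2+\|\nu^t-X^\star\|_B^2$. The energy identity in Appendix B.3 of Anonymous (2027) holds for arbitrary residuals and gives

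$$\mathcal E_{t+1}\le\mathcal E_t-D_t^2+2|\langle\nu^t-X^{t+1},\varepsilon^{t+1}\rangle|+\|\varepsilon^{t+1}\|_{B^{-1}}^2.$$

The last two terms sum to at most $\theta^2s^{t+1}$. Since $B\preceq S$, we also have $2s^{t+1}\le s^t+D_t^2$. Therefore

$$\mathcal E_{t+1}+\theta^2s^{t+1}\le\mathcal E_t+\theta^2s^t-(1-\theta^2)D_t^2.$$

It follows that $z^t$ is bounded and that $\sum_ts^t\le\sum_tD_t^2\le\mathcal E_0/(1-\theta^2)$. By (6) and Minkowski's inequality,

$$\Big(\sum_{t\ge1}\mathrm{res}_t^2\Big)^{1/2}\le\big(\|P\|_2^{1/2}+\theta\|B\|_2^{1/2}\big)\sqrt{\frac{\mathcal E_0}{1-\theta^2}}.$$

This gives the stated bound. Since $\mathcal T$ has a closed graph, every cluster point lies in $\mathcal K$, which completes (ii).

*Step 3: Linear convergence.* Let $\bar z^{t+1}$ be the result of an exact round started at $z^t$. Define

$$\begin{aligned}d_t&=\operatorname{dist}_P(z^t,\mathcal K),&\bar d&=\operatorname{dist}_P(\bar z^{t+1},\mathcal K),\\ \sigma&=\|z^t-\bar z^{t+1}\|_P,\quad&h&=\|z^{t+1}-\bar z^{t+1}\|_P.\end{aligned}$$

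Lemma 3 of Anonymous (2027) states that

$$P(z^t-\bar z^{t+1})\in\mathcal T(\bar z^{t+1}),\qquad\bar d^{\,2}+\sigma^2\le d_t^2,\qquad h\le\|\varepsilon^{t+1}\|_{M^{-1}}.$$

Since $M\succeq B$, we get $h^2\le\theta^2s^{t+1}$. For large $t$, we have $\bar d\le d_t\le r_0$, so (14) gives $\bar d\le\kappa_P\sigma$. Hence

$$d_{t+1}^2\le(\bar d+h)^2\le d_t^2-\tfrac12\sigma^2+(2\kappa_P^2+1)h^2\le d_t^2-\tfrac12\sigma^2+\tfrac1{16}s^{t+1}.$$

Also, $D_t\le\sigma+h$ gives $s^{t+1}\le\frac12s^t+\sigma^2+\theta^2s^{t+1}$. As $\theta^2\le1/4$, this implies $s^{t+1}\le\frac23s^t+\frac43\sigma^2$.

Set $V_t=d_t^2+\frac3{16}s^t$. Using $d_t\le\bar d+\sigma\le(1+\kappa_P)\sigma$, we obtain

$$V_{t+1}\le d_t^2-\tfrac16\sigma^2+\tfrac16s^t\le\max\Big\{1-\frac1{6(1+\kappa_P)^2},\ \frac89\Big\}V_t.$$

Since $D_t\le d_t+\theta\sqrt{s^{t+1}}$, equation (6) shows that $\mathrm{res}_t$ converges R-linearly. Summing (i) over $O(\log(1/\epsilon))$ rounds proves (iii). □
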